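# Inverse Memory Dependency in $\ell_p$-Norm Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The running-time bound of $\ell_p$-regularized learning is known to decrease as the training set grows. We ask whether more data also reduces the memory needed for training, and find that the answer depends on $p$. Let $1<p<2$ and $1/p+1/q=1$. For one pass over $m$ examples in high dimension, we prove that the optimal memory for generalization error $\epsilon$ is $\epsilon^{-2}+\epsilon^{-q}/m$ bits, up to logarithmic factors. For $p\ge4/3$, the optimal sample size and the optimal memory can therefore be attained together. For $p<4/3$, the optimal memory is inversely proportional to $m$ over a polynomially long range. The upper bound holds for every convex Lipschitz loss and depends only logarithmically on the dimension. It comes from a solver that replaces bounded random features on many time scales at once.**

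*Keywords – inverse dependency; memory–sample tradeoff; $\ell_p$-norm; random features; one-pass learning*

## I. INTRODUCTION

In $\ell_p$-norm learning, a predictor $h$ is judged by its generalization loss, and its competitors are the linear predictors of bounded norm:

$$l(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x);y),\qquad l^*=\min_{\|w\|_p\le1}l(\langle w,\cdot\rangle).\tag{1}$$

Here $x\in\mathbb R^n$ satisfies $\|x\|_q\le1$, and $\ell(\cdot;y)$ is convex and 1-Lipschitz. For fixed $p\in(1,2]$, a sample of size $\Theta(\epsilon^{-2})$ is enough to come within $\epsilon$ of $l^*$, however large $n$ is.

Zhu *et al.* [16], extending the SVM analysis of [12], gave a Primal Gradient Solver (PGS) whose time bound decreases with the sample size $m$. PGS keeps a vector of $n$ numbers, so its memory depends on the dimension although its sample size does not. We ask whether this is necessary, and whether memory has an inverse dependency on $m$ of its own. Earlier work approaches the question from two sides.

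**Upper bounds.** For $p=2$, Acharya *et al.* [1] use a random projection to learn with about $\epsilon^{-2}$ examples and $\epsilon^{-2}$ bits. For $p<2$, that method pays a factor $n^{1-2/q}$ in both resources. Their sparsified mirror descent avoids this factor, but assumes a bound on $\|w\|_1$. Andoni *et al.* [2] compress a *known* $w$ with $\|w\|_p\le1$ to $O(\epsilon^{-2}\log(n/\epsilon))$ bits, which leaves open how to find it. For $1<p<2$, we know of no earlier learner for (1) with memory polylogarithmic in $n$.

**Lower bounds.** The hide-and-seek theorem of Shamir [13] shows that, for $p=1$, the product of memory and sample size must grow linearly in $n$; see also [1]. Other dimension-dependent bounds concern sparse models [6] [14] and linear separators [10].

Our contributions are as follows.

- We give a one-pass solver for every $p\in(1,2)$ that uses $\tilde O(\epsilon^{-2}+\epsilon^{-q}/m)\log(2n)$ bits. This is the main result.
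- We show, by a counting argument and a reduction from [13], that the bound is tight up to logarithmic factors.
- We conclude that memory has a polynomial inverse dependency on the training size exactly when $p<4/3$.

Section II fixes the model, and Section III presents the solver and the theorems. Section IV treats three standard losses. Section V contains the proofs, followed by a discussion in Section VI and a summary in Section VII.

## II. MATH BACKGROUND AND TERMINOLOGY

The exponent $p\in(1,2)$ is fixed, and all constants may depend on it. The notation $\tilde O$ hides a power of $\log(1/\epsilon)$ whose exponent depends only on $p$. We assume $\mathbb E|\ell(0;y)|<\infty$. Inner products and unsubscripted norms of *functions* are those of $L^2(\mathcal D)$.

**Definition 1:** An *$(m,b)$-learner* reads $m$ independent examples in order and keeps a state of $b$ bits between them. Each new state is a randomized function of the old state, the current example and its position. The final state encodes a predictor $h$, which need not be linear. The learner is *$\epsilon$-accurate* if $\mathbb E\,l(h)\le l^*+\epsilon$ for every $\mathcal D$.

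**Definition 2:** For $\alpha>0$, the *smoothed loss* is the Moreau envelope

$$\ell_\alpha(v;y)=\min_{v'}\Big\{\ell(v';y)+\frac{(v-v')^2}{2\alpha}\Big\}.$$

We write $l_\alpha(h)=\mathbb E\,\ell_\alpha(h(x);y)$, and $G(h)$ for the function $(x,y)\mapsto\ell_\alpha'(h(x);y)$.

It is standard that $\ell_\alpha$ is convex, $0\le\ell-\ell_\alpha\le\alpha/2$, $|\ell'_\alpha|\le1$, and $\ell_\alpha'$ is $(1/\alpha)$-Lipschitz. Integrating the cocoercivity inequality for smooth convex functions gives

$$\langle G(h),h'-h\rangle\le l_\alpha(h')-l_\alpha(h)-\frac\alpha2\|G(h')-G(h)\|^2.\tag{2}$$

The next observation explains why Definition 1 allows predictors outside the comparison class.

**Proposition 1:** For the loss $|v-y|$, a $\frac12$-accurate learner that always outputs a linear predictor with $\|w\|_p\le1$ needs $b=\Omega(n^{2/q})$.

*Proof:* Choose $x$ uniformly from $\{\pm n^{-1/q}\}^n$, and let $\mathcal D$ be the point mass at $(x,1)$. Then $l^*=0$, so the output satisfies $\mathbb E\langle w,x\rangle\ge1/2$. There are at most $2^b$ outputs, each with $\|w\|_2\le1$. The sub-Gaussian maximal inequality gives $\mathbb E\langle w,x\rangle\le n^{-1/q}\sqrt{2b\ln2}$. ■

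## III. MAIN RESULT

### A. Threshold Features

Let $\alpha=2^{-J/2}$ be an internal accuracy, where $J\ge2$ is an integer. Put $\Lambda=\lceil4q\log_2(1/\alpha)\rceil+1$, and let $Q$ be the power of two in $[n\alpha^{-q},2n\alpha^{-q})$. A random *seed* $\omega$ specifies two mutually independent sequences:

- Thresholds $u_1,\dots,u_n$, uniform on $\{1,\dots,Q\}$ and $\Lambda$-wise independent. They are the values of a random polynomial of degree less than $\Lambda$ over $\mathbb F_Q$.
- Signs $s_1,\dots,s_n$, uniform and pairwise independent, with $s$ distributed as $-s$. They come from a random affine function over $\mathbb F_2$ of the digits of the index.

A seed occupies $O(\Lambda\log Q)$ bits. Its *feature* $\psi_\omega$ is the function

$$\psi^\circ_\omega(x)=\sum_{j}s_j\,\mathrm{sgn}(x_j)\,\mathbf 1\{u_j\le Q|x_j|^q\},\tag{3}$$

clipped to $[-\Lambda,\Lambda]$. Every competitor is close to a mixture of these features.

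**Lemma 1** (proved in the Appendix)**:** For every $w$ with $\|w\|_p\le1$ there is a function $W(\omega)\ge0$ such that

$$\Pr[W>t]\le\frac{4t^{-p}}{2-p}\quad(t>0),\qquad \sup_{\|x\|_q\le1}\big|\mathbb E_\omega[W\psi_\omega(x)]-\langle w,x\rangle\big|=O(\alpha).$$

Random features go back to [11], and mixtures with $L^p$ weights are studied in [7]. Up to signs and discretization, the covariance of (3) is the generalized intersection kernel of [5]. The construction of $W$ resembles precision sampling [3].

### B. Multiscale Feature Solver

Since $W$ is heavy-tailed, part of the mixture sits on rare features. These need many trials to find but few examples to evaluate. We therefore keep one *pool* of candidates for each *level* $a=0,\dots,J$, and replace pool $a$ after every *block* of $2^a$ examples.

The solver works in epochs of $T$ examples. With $\bar q=\max\{4,q\}$, we take $T\le\alpha^{-\bar q}$ to be a positive multiple of $\alpha^{-2}$. Table I lists the other parameters, where $C_1=6q/(2-p)$.

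TABLE I. PARAMETERS OF THE SOLVER

| Quantity | Value | Quantity | Value |
|---|---|---|---|
| Block length | $\tau_a=2^a$ | Pool size | $N=\lceil\alpha^{-\bar q}/T\rceil$ |
| Blocks per epoch | $r_a=T/\tau_a$ | Initial weight | $\delta=\alpha/N$ |
| Learning rate | $\eta_a=1/(6\Lambda\sqrt{\tau_a})$ | Rounding unit | $\gamma=\alpha^2T$ |
| Number of epochs | $K=\lceil(J+2)\ln(1/\alpha)\rceil$ | Price scale | $B=16C_1T$ |

> INPUT: a predictor $H$. Set $M\leftarrow0$, and set the *anchors* $H^a\leftarrow H$ for all $a$.
>
> FOR $t=1,\dots,T$:
>
> 1. For each $a$ with $\tau_a\mid t-1$, refill pool $a$ with $N$ fresh features $\psi_i$, each of weight $c_i=\delta$.
> 2. Summing over all pools, set $g_t=\sum_ic_i\psi_i$ and $\nu_t=\sum_ic_i$.
> 3. Set $M\leftarrow M+\nu_t$ and the *price* $\mu_t=\min\{2\Lambda,\alpha e^{M/B}\}$.
> 4. If $\mu_t<2\Lambda$, set $\hat g_t=\sum_i\hat c_i\psi_i$, where the $\hat c_i$ are independent unbiased roundings of the $c_i$ to adjacent multiples of $\gamma$. Otherwise set $\hat g_t=0$.
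> 5. Set $h_t=(\hat g_t+\sum_ar_aH^a)/(1+\sum_ar_a)$.
> 6. Read $(x_t,y_t)$ and set $\lambda_t=\ell_\alpha'(h_t(x_t);y_t)$.
> 7. For each $a$ and each $i$ in pool $a$, set $c_i\leftarrow c_i\big(1-\eta_a(\lambda_t\psi_i(x_t)+\mu_t)\big)$.
> 8. For each $a$ with $\tau_a\mid t$, set $H^a$ to the average of $h_{t-\tau_a+1},\dots,h_t$.
>
> RETURN $H'=\frac1{J+2}\big(\frac1T\sum_th_t+\sum_aH^a\big)$.

Figure 1: One epoch. The solver runs $K$ consecutive epochs, starting from $H=0$.

A feature outlives its pool only if it receives a nonzero rounded weight in Line 4. We call the set of these features the *dictionary*. The price keeps the dictionary small. The anchor $H^a$ is fixed before pool $a$ is drawn, and this independence controls the sampling noise of the pool.

Several ingredients are borrowed. Drawing and pruning random features appears in [15]. Line 7 is the Prod update of [8], exponential prices come from online routing [4], and Line 4 is a form of Maurey sparsification, as used in [1]. Evaluating gradients at an averaged point follows [9]. The new element is the coupling of pools with different lifetimes through one anchor per level.

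### C. Inverse Dependency on Training Data Size

**Theorem 1** (proved in Section V.A)**:** For every $p\in(1,2)$ there is a constant $C$ with the following property. Let $\epsilon\in(0,1/2]$, $\Gamma=C\ln^C(e/\epsilon)$ and $m\ge\Gamma\epsilon^{-2}$. For every $n$ and every convex 1-Lipschitz loss, the solver can be implemented as an $\epsilon$-accurate $(m,b)$-learner with

$$b\le\Gamma\Big(\frac1{\epsilon^2}+\frac1{m\epsilon^q}\Big)\log_2(2n).\tag{4}$$

**Theorem 2** (proved in Section V.B)**:** For every $p\in(1,2)$ there is $c>0$ with the following property. If $\epsilon\le c$ and $n\ge\epsilon^{-q}$, then every $\epsilon$-accurate $(m,b)$-learner for the loss $|v-y|$ satisfies

$$m\ge\frac c{\epsilon^2},\qquad b\ge c\Big(\frac1{\epsilon^2}+\frac1{m\epsilon^q}\Big).\tag{5}$$

Ignoring logarithms, we obtain two regimes.

- For $4/3\le p<2$, both $m$ and $b$ can take their least possible order $\epsilon^{-2}$. Extra data saves no memory.
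- For $1<p<4/3$, a sample-optimal learner needs $\epsilon^{2-q}$ bits. The optimal memory then falls in proportion to $1/m$, until it reaches $\epsilon^{-2}$ at $m=\epsilon^{2-q}$.

## IV. APPLICATIONS

If $\|w\|_p\le R_w$, $\|x\|_q\le R_x$ and the loss is $L$-Lipschitz, rescaling replaces $\epsilon$ by $\epsilon/(LR_wR_x)$. All three losses considered in [16] are covered.

- **Hinge and logistic loss.** Both are convex and 1-Lipschitz, so Theorem 1 applies directly.
- **Least square loss.** For $|y|\le1$, extend $(v-y)^2$ beyond $v\in[-1,1]$ by its tangents at the endpoints. The extension is convex and 4-Lipschitz. Clipping the output to $[-1,1]$ does not increase the extended loss and makes it equal to the square loss. Hence (4) holds here too.

At $p=1.8$, the value used in the experiments of [16], $\tilde O(\epsilon^{-2})$ examples and $\tilde O(\epsilon^{-2})\log(2n)$ bits suffice. At $p=1.2$, the worst-case memory falls from about $\epsilon^{-4}$ to $\epsilon^{-2}$ as $m$ rises from about $\epsilon^{-2}$ to $\epsilon^{-4}$.

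## V. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 1

We first analyze exact arithmetic with an unlimited dictionary. Fix $w$ attaining $l^*$, and take $W$ from Lemma 1. Put

$$A_a=\alpha\sqrt{\tau_a}\in[\alpha,1],\qquad\rho_a=A_a^{1-q}.$$

Define $W_a=W\mathbf 1\{\rho_{a+1}<W\le\rho_a\}$ for $a<J$, and $W_J=W\mathbf 1\{W\le1\}$. Integrating the tail bound gives $\mathbb E[W\mathbf 1\{W>\rho\}]\le\frac{4q}{2-p}\rho^{1-p}$. Since $(p-1)(q-1)=1$, we have $\rho_a^{1-p}=A_a$. Together with $A_{a+1}=\sqrt2A_a$, this yields

$$0\le W_a\le A_a^{1-q},\qquad\mathbb EW_a\le C_1A_a.\tag{6}$$

Let $f^a=\mathbb E_\omega[W_a\psi_\omega]$ and $f=\sum_af^a$. The part of $W$ above $\rho_0$ has mean $O(\alpha)$, so

$$\sup_x|f(x)-\langle w,x\rangle|=O(\Lambda\alpha).\tag{7}$$

We will bound $\Delta(h)=l_\alpha(h)-l_\alpha(f)$. Throughout we use $J+1\le\Lambda$, and the following consequence of the choice of $N$:

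$$A_a^{4-q}\le\max\{1,\alpha^{4-q}\}\le\alpha^4NT.\tag{8}$$

Consider one epoch, conditioned on its input. To a feature of pool $a$ with seed $\omega_i$, assign the *reference weight* $c_i^*=W_a(\omega_i)/N$. Let $f^a_t=\sum_ic_i^*\psi_i$, summed over pool $a$ at time $t$, and let $f_t=\sum_af^a_t$. Let $V_t$ be the total reference weight of all pools at time $t$, and put $V=\sum_tV_t$.

**Lemma 2:** Conditioned on the history before the current pool $a$ was drawn,

$$\mathbb Ef^a_t=f^a,\qquad\mathbb E\|f^a_t-f^a\|^2\le C_1\Lambda^2\alpha^2r_a.$$

Moreover, $\mathbb E(V-B/2)_+\le\alpha T$.

*Proof:* The function $f_t^a$ is the average of $N$ independent copies of $W_a\psi_\omega$. By (6), its variance is at most $C_1\Lambda^2A_a^{2-q}/N$. By (8), $A_a^{2-q}/N\le\alpha^4T/A_a^2=\alpha^2r_a$.

The variable $V$ is a sum of independent terms $\tau_aW_a(\omega_i)/N$, one for each feature drawn in the epoch. By (6) and (8), each term is nonnegative and at most

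$$\frac{A_a^{3-q}}{\alpha^2N}\le\frac{\alpha^2T}{A_a}\le\alpha T.$$

Also $\mathbb EV\le C_1T\sum_aA_a\le4C_1T=B/4$. Hence $\operatorname{Var}V\le\alpha TB/4$. Now apply $(z-B/4)_+\le z^2/B$ to $z=V-\mathbb EV$. ■

Put $\bar g_t=g_t\mathbf 1\{\mu_t<2\Lambda\}$, which is the mean of $\hat g_t$ over the rounding. Line 3 implies

$$\sum_{t:\,\mu_t<2\Lambda}\nu_t\le M^*:=B\ln(2\Lambda/\alpha)+1=O(\Lambda T).\tag{9}$$

**Lemma 3:** $\ \mathbb E\sum_t\langle G(h_t),\bar g_t-f_t\rangle\le O(\Lambda^3\alpha T)$.

*Proof:* Follow one feature $\psi$ of level $a$ through its block. Let $c_t$ be its weight in Line 2, $c_{\rm end}$ its weight after the last update, and $c^*$ its reference weight. Set $z_t=\lambda_t\psi(x_t)+\mu_t$, so that $|\eta_az_t|\le1/(2\sqrt{\tau_a})$. Line 7 and the inequality $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$ give

$$\eta_a\sum_tc_tz_t\le\delta-c_{\rm end},\qquad\ln\frac{c_{\rm end}}\delta\ge-\eta_a\sum_tz_t-\frac12.\tag{10}$$

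The second inequality has a slack of $1/4$, which we use later for finite precision.

If $c^*>0$, then $c_{\rm end}\ge c^*\ln(c_{\rm end}/c^*)$ and $c^*/\delta\le\alpha^{-q}$. Substituting in (10),

$$\sum_t(c_t-c^*)z_t\le\frac{\delta+c^*\big(\frac12+q\ln\frac1\alpha\big)}{\eta_a}\le6\Lambda\sqrt{\tau_a}\,(\delta+\Lambda c^*).$$

This also holds when $c^*=0$. Let $R$ be the sum of the right side over all features of the epoch. Level $a$ draws $Nr_a$ features, so (6) gives

$$\mathbb ER\le\sum_a6\Lambda r_a\sqrt{\tau_a}\,\big(\alpha+\Lambda C_1\alpha\sqrt{\tau_a}\big)=O(\Lambda^3\alpha T).$$

Summing the left sides as well,

$$\sum_t\big[\lambda_t(g_t-f_t)(x_t)+\mu_t\nu_t-\mu_tV_t\big]\le R.\tag{11}$$

At every step, $\lambda_t\bar g_t(x_t)\le\lambda_tg_t(x_t)+\mu_t\nu_t/2$. This is clear if $\mu_t<2\Lambda$, and otherwise follows from $|g_t|\le\Lambda\nu_t$. Since the price is a nondecreasing function of $M$,

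$$\sum_t\mu_tV_t\le\mu_TV,\qquad\sum_t\mu_t\nu_t\ge\int_0^{M_{\rm end}}\min\{2\Lambda,\alpha e^{z/B}\}\,dz\ge B(\mu_T-\alpha).$$

Combining these facts with (11),

$$\sum_t\lambda_t(\bar g_t-f_t)(x_t)\le R+\frac{\alpha B}2+2\Lambda\Big(V-\frac B2\Big)_+.$$

Example $t$ is independent of $(h_t,\bar g_t,f_t)$, so the $t$-th term on the left has expectation $\mathbb E\langle G(h_t),\bar g_t-f_t\rangle$. Lemma 2 bounds the expectation of the last term on the right. ■

**Lemma 4:** An epoch with input $H$ and output $H'$ satisfies

$$(J+2)\,\mathbb E\Delta(H')\le(J+1)\Delta(H)+O(\Lambda^3\alpha).$$

*Proof:* Let $H^a_t$ be the anchor used at time $t$. Define $e^a_t=f^a_t-f^a$ for $a\ge1$, and $e^0_t=f^0_t-f^0+\hat g_t-\bar g_t$. Line 5 can be rewritten as

$$h_t-f=(\bar g_t-f_t)+\sum_a\big[r_a(H^a_t-h_t)+e^a_t\big].\tag{12}$$

By Young's inequality,

$$\langle G(h_t),e^a_t\rangle\le\langle G(H^a_t),e^a_t\rangle+\frac{\alpha r_a}2\|G(h_t)-G(H^a_t)\|^2+\frac{\|e^a_t\|^2}{2\alpha r_a}.$$

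The first term on the right has mean zero, because $H_t^a$ is fixed before the current pool $a$ is drawn and the rounding is conditionally unbiased. The second term is cancelled when (2) is applied to $r_a\langle G(h_t),H^a_t-h_t\rangle$. Convexity gives $\Delta(h_t)\le\langle G(h_t),h_t-f\rangle$, so (12) yields

$$\mathbb E\Delta(h_t)\le\sum_ar_a\,\mathbb E\big[\Delta(H^a_t)-\Delta(h_t)\big]+\mathbb E\langle G(h_t),\bar g_t-f_t\rangle+\sum_a\frac{\mathbb E\|e^a_t\|^2}{2\alpha r_a}.\tag{13}$$

We sum (13) over $t$. Lemma 3 handles the middle term.

In the last term, the pool noise contributes $O(\Lambda^2\alpha)$ for each pair $(a,t)$, by Lemma 2. The rounding noise is uncorrelated with it, and rounding $c_i$ has variance at most $\gamma c_i$. By (9) and $r_0=T$, rounding contributes at most $\Lambda^2\gamma M^*/(2\alpha T)$ in total. Both totals are $O(\Lambda^3\alpha T)$.

For the first term, consider one block of level $a$. By Jensen's inequality and $r_a\tau_a=T$,

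$$\sum_{t\in\text{block}}r_a\big[\Delta(H^a_t)-\Delta(h_t)\big]\le T\big[\Delta(H^a_{\rm old})-\Delta(H^a_{\rm new})\big].$$

These differences telescope over the blocks. Dividing by $T$, we obtain

$$\mathbb E\Big[\frac1T\sum_t\Delta(h_t)+\sum_a\Delta(H^a_{\rm end})\Big]\le(J+1)\Delta(H)+O(\Lambda^3\alpha).$$

A second use of Jensen's inequality finishes the proof. ■

*Proof of Theorem 1:* By (7), $|\Delta(0)|=O(1)$. Iterating Lemma 4 for $K$ epochs gives $\mathbb E\Delta(H)\le O(\Lambda^3\alpha)$ for the final predictor. With (7) and $0\le\ell-\ell_\alpha\le\alpha/2$, this implies

$$\mathbb E\,l(H)\le l^*+O(\Lambda^3\alpha).\tag{14}$$

It remains to fit the solver into the stated memory.

*Dictionary size.* Given the past, $\hat c_i\ne0$ with probability at most $c_i/\gamma$. By (9), these probabilities sum over all epochs to at most

$$S=KM^*/\gamma,\qquad\text{where }\ \alpha^{-2}\le S=O(\Lambda^3\alpha^{-2}).$$

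A Bernoulli variable $X$ with mean $\pi$ satisfies $\mathbb Ee^X\le e^{(e-1)\pi}$. The resulting exponential supermartingale shows that more than $3S$ roundings are nonzero with probability at most $e^{-S}$. If this happens, we stop and output $0$. The predictors of the unstopped run are bounded by $\Lambda(M^*+\gamma(J+1)N)=\alpha^{-O(1)}$. Stopping therefore changes (14) by $O(\alpha)$.

*Precision.* The anchors and the running sums are $O(J)$ coefficient vectors over the dictionary. Once the price reaches $2\Lambda$, the pools and $M$ no longer affect the epoch, and they continue only in the analysis. Until then, $M$ and all weights are $O(M^*)$. Let $\xi=\alpha^{C'}$ for a large constant $C'$, and round the stored numbers as follows.

- Store $c_i/\delta$ in floating point, rounded down with relative error at most $\xi$. A weight changes by a bounded factor in each of at most $\alpha^{-2}$ steps, so its exponent needs $O(\Lambda)$ bits. The first inequality in (10) is preserved. The second loses at most $2\xi\tau_a\le1/4$, which is its slack.
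- Round $M$ down to a multiple of $\xi$ before computing the price. Its increments remain nonnegative and lie in $[\nu_t-\xi,\nu_t]$. Thus (9) and the integral bound in Lemma 3 still hold.
- Round the stored coefficients to multiples of $\xi$. Their number and magnitudes are $\alpha^{-O(1)}$. This affects only the two uses of Jensen's inequality in Lemma 4, and adds $\xi\alpha^{-O(1)}\le\alpha$ to (14).

Each stored number now takes $O(\Lambda)$ bits. Counting the seeds too,

$$b\le\Lambda^{O(1)}(N+\alpha^{-2})\log_2(2n).$$

*Parameters.* Take the least $J\ge2$ for which the error in (14) is at most $\epsilon$. Then $1/\alpha=\tilde O(1/\epsilon)$. Let $T$ be the largest multiple of $\alpha^{-2}$ not exceeding $\min\{m/K,\alpha^{-\bar q}\}$. It is positive when $C$ is large enough, and the solver uses $KT\le m$ examples. If $q\le4$, then $N\le\alpha^{-2}$. If $q>4$, then $N=O(1+K\alpha^{-q}/m)$. In both cases (4) follows. ■

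### B. Proof of Theorem 2

We use the following result, stated for bias $1/4$.

**Lemma 5** (Shamir [13, Theorem 2])**:** Let $k>1$. For $j\le k$, let $P_j$ be the product distribution on $\{\pm1\}^k$ in which coordinate $j$ has mean $1/2$ and the others have mean $0$. Suppose a randomized algorithm reads $m$ samples in one pass, keeps $b$ bits, and outputs an index. Then for some $j$, its probability of outputting $j$ under $P_j$ is at most $3/k+\frac{21}4\sqrt{mb/k}$.

*Proof of Theorem 2:* We use two families of distributions, padded with zero coordinates to dimension $n$.

*First family.* Let $k$ be the power of two in $(\epsilon^{-2}/128,\epsilon^{-2}/64]$, and let $v_1,\dots,v_k$ be the rows of a Hadamard matrix. For $s\in\{\pm1\}^k$, put

$$x_i=k^{-1/q}v_i,\qquad w_s=k^{-1/p-1/2}\sum_is_iv_i.$$

Then $\|x_i\|_q=1$, $\|w_s\|_p\le k^{1/p-1/2}\|w_s\|_2=1$, and $\langle w_s,x_i\rangle=s_i/\sqrt k$. Let $\mathcal D$ be uniform on the pairs $(x_i,s_i/\sqrt k)$, so that $l^*=0$.

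A wrong sign costs at least $1/\sqrt k\ge8\epsilon$. The expected fraction of wrong signs is therefore at most $1/8$. Take $s$ uniformly at random. An unseen sign is wrong with probability $1/2$, which forces $m\ge3k/4$. By independence of the signs and Fano's inequality,

$$b\ge\sum_iI(s_i;\text{final state})\ge k\big(1-\mathrm H_2(1/8)\big)\ge0.45k,$$

where $\mathrm H_2$ is the binary entropy.

*Second family.* Let $k=\lfloor(4\epsilon)^{-q}\rfloor\ge24$ and $\beta=k^{-1/q}\ge4\epsilon$. Given $z\sim P_j$, draw a uniform sign $s$, put $v=sz$, and feed the learner the example $(\beta v,\beta s)$. Then $v$ is uniform on the cube and $\mathbb E[s\mid v]=v_j/2$.

For the output $h$, let $\phi(v)$ be $h(\beta v)/\beta$ clipped to $[-1,1]$, and put $\hat\phi_i=\mathbb E_v[\phi(v)v_i]$. Clipping cannot increase the loss, so

$$l(h)\ge\beta\,\mathbb E[1-s\phi(v)]=\beta(1-\hat\phi_j/2).$$

The $j$-th unit vector has loss $\beta/2$. Accuracy thus implies $\mathbb E\hat\phi_j\ge1/2$. By Bessel's inequality $\sum_i\hat\phi_i^2\le1$, so we can output each index $i$ with probability at least $\hat\phi_i^2$. For every $j$, this succeeds with probability at least $\mathbb E\hat\phi_j^2\ge1/4$. Lemma 5 now gives $mb\ge k/42^2$.

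The two families together prove (5). ■

## VI. FURTHER DISCUSSION

**Why 4/3?** Inequality (8) has a simple reading. Features with coefficient near $A^{1-q}$ contribute about $A$ to the prediction. Approximating this contribution takes $A^{2-q}/\epsilon^2$ candidates, and each must stay in memory for $A^2/\epsilon^2$ examples. The product is $A^{4-q}/\epsilon^4$. Over $A\in[\epsilon,1]$, it is largest at $A=1$ when $q<4$, and at $A=\epsilon$ when $q>4$.

**The hinge loss.** In each family of Section V.B the labels have a common magnitude $\beta$. For predictions in $[-\beta,\beta]$, the loss $|v-y|$ equals the hinge loss with margin $\beta$, and clipping to this interval increases neither. The lower bound therefore also holds for the hinge loss at margins of order $\epsilon$. We do not claim it for the logistic or square loss.

**Running time.** A feature costs $\tilde O(d)$ operations on an example with $d$ nonzero coordinates. At $m=\tilde O(\epsilon^{-2})$, the solver takes $\tilde O(d\epsilon^{-\max\{4,q\}})$ arithmetic and field operations, plus one evaluation of $\ell_\alpha'$ per example. This is a worse dependence on $\epsilon$ than that of PGS, and we do not know whether optimal memory requires it.

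**The endpoints.** Our constants are not uniform in $p$. For $p=2$, the bound of [1] agrees with (4) up to logarithms. As $p\to1$, the exponent $q$ diverges, in keeping with the linear dependence on $n$ at $p=1$.

## VII. SUMMARY

We determined, up to logarithmic factors, the memory needed for one-pass $\ell_p$-norm learning with convex Lipschitz losses in high dimension. It is $\epsilon^{-2}+\epsilon^{-q}/m$ bits. The $n$-dimensional state of PGS can be avoided for every $p\in(1,2)$ at nearly the optimal sample size, and further examples buy a polynomial saving in memory exactly when $p<4/3$.

## REFERENCES

[1] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan, "Distributed Learning with Sublinear Communication," in *ICML*, 2019.

[2] A. Andoni, J. Błasiok, and A. Filtser, "Communication Complexity of Inner Product in Symmetric Normed Spaces," in *ITCS*, 2023.

[3] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming Algorithms via Precision Sampling," in *FOCS*, 2011.

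[4] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-Competitive On-Line Routing," in *FOCS*, 1993.

[5] S. Boughorbel, J.-P. Tarel, and N. Boujemaa, "Generalized Histogram Intersection Kernel for Image Recognition," in *ICIP*, 2005.

[6] G. Brown, M. Bun, and A. Smith, "Strong Memory Lower Bounds for Learning Natural Models," in *COLT*, 2022.

[7] M. Celentano, T. Misiakiewicz, and A. Montanari, "Minimum Complexity Interpolation in Random Features Models," arXiv preprint, 2021.

[8] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved Second-Order Bounds for Prediction with Expert Advice," *Machine Learning*, vol. 66, 2007.

[9] A. Cutkosky, "Anytime Online-to-Batch, Optimism and Acceleration," in *ICML*, 2019.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space Lower Bounds for Linear Prediction in the Streaming Model," in *COLT*, 2019.

[11] A. Rahimi and B. Recht, "Random Features for Large-Scale Kernel Machines," in *NIPS*, 2007.

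[12] S. Shalev-Shwartz and N. Srebro, "SVM Optimization: Inverse Dependence on Training Set Size," in *ICML*, 2008.

[13] O. Shamir, "Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation," in *NIPS*, 2014; arXiv:1311.3494.

[14] J. Steinhardt and J. Duchi, "Minimax Rates for Memory-Bounded Sparse Linear Regression," in *COLT*, 2015.

[15] I. E. H. Yen, T.-W. Lin, S.-D. Lin, P. Ravikumar, and I. S. Dhillon, "Sparse Random Feature Algorithm as Coordinate Descent in Hilbert Space," in *NIPS*, 2014.

[16] Z. A. Zhu, W. Chen, C. Zhu, G. Wang, H. Wang, and Z. Chen, "Inverse Time Dependency in Convex Regularized Learning," in *ICDM*, 2009.

## APPENDIX

*Proof of Lemma 1:* For $u\in\{1,\dots,Q\}$, define

$$\kappa(u)=Q^{1/p}\big(u^{1/q}-(u-1)^{1/q}\big),\qquad W^\circ=\sum_js_jw_j\kappa(u_j).$$

*Mean.* Telescoping gives $\mathbb E[\kappa(u_j)\mathbf 1\{u_j\le k\}]=(k/Q)^{1/q}$ for integers $0\le k\le Q$. By pairwise independence of the signs,

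$$\mathbb E[W^\circ\psi^\circ_\omega(x)]=\sum_jw_j\,\mathrm{sgn}(x_j)\Big(\frac{\lfloor Q|x_j|^q\rfloor}Q\Big)^{1/q}.$$

The coefficient of $w_j$ is within $Q^{-1/q}$ of $x_j$. By Hölder's inequality, the sum is within $(n/Q)^{1/q}\le\alpha$ of $\langle w,x\rangle$.

*Tail.* Since $(u-1)^{1/q}\ge(u-1)u^{1/q-1}$, we have $\kappa(u)\le(Q/u)^{1/p}$. Thus $\sum_j\Pr[|w_j|\kappa(u_j)>z]\le z^{-p}$ for $z>0$. Chebyshev's inequality, conditioned on the thresholds, gives

$$\Pr[|W^\circ|>t]\le\sum_j\mathbb E\min\Big\{1,\frac{w_j^2\kappa(u_j)^2}{t^2}\Big\}\le\frac1{t^2}\int_0^t2z^{1-p}\,dz=\frac{2t^{-p}}{2-p}.\tag{15}$$

In particular, $\mathbb E|W^\circ|^{p'}=O(1)$ for $p'=2q/(2q-1)<p$.

*Clipping.* Let $Z$ count the indices with $u_j\le Q|x_j|^q$. Then $|\psi_\omega(x)-\psi_\omega^\circ(x)|\le Z\mathbf 1\{Z\ge\Lambda\}$. As $\mathbb EZ\le1$ and the thresholds are $\Lambda$-wise independent, $\mathbb E\binom Zk\le1/k!$ for $k\le\Lambda$. Hence $\mathbb EZ^{4q}=O(1)$ and $\Pr[Z\ge\Lambda]\le1/\Lambda!\le\alpha^{4q}$. Hölder's inequality with exponents $p',4q,4q$ yields

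$$\mathbb E\big|W^\circ\big(\psi_\omega(x)-\psi^\circ_\omega(x)\big)\big|=O(\alpha).$$

*Positivity.* Replacing $s$ by $-s$ preserves the distribution and negates both $W^\circ$ and $\psi_\omega$. So $W=2\max\{W^\circ,0\}$ satisfies $\mathbb E[W\psi_\omega]=\mathbb E[W^\circ\psi_\omega]$. Finally, (15) gives

$$\Pr[W>t]=\tfrac12\Pr[|W^\circ|>t/2]\le\frac{4t^{-p}}{2-p}.\qquad■$$
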